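# On simultaneous global and pointwise adaptive estimation

Claude

*Autonomous unpublished manuscript*

Let a signal observed in Gaussian white noise be analytic, with an unknown exponential rate of decay of its Fourier coefficients. Efromovich (1998) showed that the sharp constant of the mean integrated squared (global) error is then preserved while that of the mean squared (pointwise) error is lost, and he gave a separate adaptive estimator for each error. We characterize all global and pointwise constants that one estimator can attain together. The two requirements conflict: global efficiency on a single analytic class destroys the pointwise *rate* on every larger class, at all points outside a set of vanishing measure. We find the exact size of this loss. For Lipschitz functions there is no such conflict, and passing to the union of Lipschitz and analytic classes increases none of the constants.

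*Keywords:* adaptation; analytic and Lipschitz functions; Fisher information; global and pointwise risks; sharp constants

## 1. Introduction

For a known class of analytic functions with decay parameter $\gamma$, the minimax global and pointwise errors are both equivalent to $\gamma^{-1}\ln(n)/n$, and one projection estimator attains both. Efromovich (1998) studied the case of unknown $\gamma$. His Theorem 3.1 states that an estimator which is pointwise efficient for the parameter $b\gamma$, $b>e^8$, loses a factor of at least $\frac18\ln b$ for the parameter $\gamma$. He also constructed a globally efficient adaptive estimator and a different, pointwise rate optimal one, and extended both to the union of analytic classes and Lipschitz classes of order $\alpha>\frac12$.

Sharp constants have mostly been studied for one loss at a time. For the pointwise loss see Lepski and Spokoiny (1997), Tsybakov (1998), Klemelä and Tsybakov (2001) and, for infinitely differentiable functions, Lepski and Levit (1998). For the global loss see Efromovich and Pinsker (1984) and Efromovich (2008). Cai and Low (2005) describe adaptation for general linear functionals up to constant factors.

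Work on several losses at once has concentrated on rates. Cai (1999) and Schmidt-Hieber (2013) give estimators that are rate adaptive under several losses. Closest to our question, Cai, Low and Zhao (2007) found a conflict between the two errors on a fixed Besov class whose global and pointwise minimax rates differ.

We ask which global and pointwise constants can be attained by the *same* adaptive estimator, first for analytic functions and then for the union of Lipschitz and analytic functions.

For analytic functions we obtain a necessary and sufficient condition. It reveals a conflict which is caused by adaptation alone, since for known $\gamma$ the two minimax risks agree. In particular, the two estimators of Efromovich (1998) cannot be merged. Also, the factor $\frac18\ln b$ in his theorem can be replaced, for every $b>1$, by a factor that tends to infinity with $n$. For the union we show that the conflict on the analytic classes is the only one.

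Section 2 contains the model and notation. Analytic functions are treated in Section 3 and the union in Section 4. The proofs are in the Appendix.

## 2. Statistical framework and notation

We observe
$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,$$
where $W$ is a standard Brownian motion. Let $\|\cdot\|$ be the norm of $L_2[0,1]$, and let $\varphi_0=1$, $\varphi_{2j-1}(t)=2^{1/2}\sin(2\pi jt)$, $\varphi_{2j}(t)=2^{1/2}\cos(2\pi jt)$. The data are equivalent to $\hat\theta_j=\theta_j+n^{-1/2}\xi_j$, where $\theta_j$ are the Fourier coefficients of $f$ and $\xi_j$ are independent standard normal variables. For even $N<N'$ and all $t$,
$$\sum_{N<j\le N'}\varphi_j^2(t)=N'-N.\tag{2.1}$$

Fix $M>0$. It is convenient to index the analytic class $A_\gamma$ of Efromovich (1998) by $\tau=1/\gamma$:
$$A(\tau)=\{f:\ |\theta_0|\le M,\ \max(|\theta_{2j-1}|,|\theta_{2j}|)\le Me^{-j/\tau},\ j\ge1\}.$$
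These classes increase with $\tau$. For $f\in A(\tau)$ and even $N$,
$$\sum_{j>N}|\theta_j|\le2M\tau e^{-N/(2\tau)}.\tag{2.2}$$

The class $Lip(\alpha,L)$ consists of the 1-periodic functions with $|f^{(r)}(u)-f^{(r)}(v)|\le L|u-v|^{\alpha-r}$, where $r$ is the largest integer smaller than $\alpha$. All $\alpha>0$ are allowed.

An estimator is a sequence $\hat f=(\hat f_n)$ of possibly randomized functions, jointly measurable in the data and $t$. Its normalized risks are
$$G_n(\tau)=\frac n{\ln n}\sup_{f\in A(\tau)}\mathrm E_f\|\hat f_n-f\|^2,\qquad P_n(\tau,t)=\frac n{\ln n}\sup_{f\in A(\tau)}\mathrm E_f[\hat f_n(t)-f(t)]^2.$$
Its global and pointwise *constants* are
$$\mathcal G(\hat f;\tau)=\limsup_nG_n(\tau),\qquad \mathcal P(\hat f;\tau)=\limsup_n\sup_tP_n(\tau,t).$$
The supremum over $t$ is needed because an estimator can be changed at one point without affecting its global risk. The constants $\mathcal G^*(\hat f;\alpha,L)$ and $\mathcal P^*(\hat f;\alpha,L)$ are defined in the same way over $Lip(\alpha,L)$, with $n/\ln n$ replaced by $n^{2\alpha/(2\alpha+1)}$ and $(n/\ln n)^{2\alpha/(2\alpha+1)}$, respectively. These correspond to the optimal adaptive rates (Efromovich and Pinsker 1984; Lepskii 1990; Brown and Low 1996).

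A finite block $B$ of indices is called *$\delta$-active* if $n\sum_{j\in B}\hat\theta_j^2>(1+\delta)|B|$. To *clip* a number to an interval is to replace it by the nearest point of the interval. We write $[x\pm r]$ for $[x-r,x+r]$.

We shall use the following *clipped series estimator*. Choose a positive integer $m\le2\ln\ln n$, and set $\delta=1/(12m)$ and $\ell=2\lceil m\ln\ln n\rceil^2$. Choose multiples $0\le N_0<\dots<N_m\le\ln^2n$ of $\ell$ and thresholds $\lambda_1,\dots,\lambda_m\ge0$. Divide $(N_0,N_m]$ into consecutive blocks of length $\ell$. Let $\hat N$ be the right end of the last $\delta$-active block, or $N_0$ if there is none. With $S_N=\sum_{j\le N}\hat\theta_j\varphi_j$, the estimator is $S_{\hat N}(t)$ clipped successively, in increasing order of $i$, to the intervals
$$\big[S_{N_i}(t)\pm\lambda_i\{(N_i-N_0)/n\}^{1/2}\big],\qquad N_i>\hat N.\tag{2.3}$$
The block tests follow Efromovich and Pinsker (1984). The clipping is related to the limited translation rules of Efron and Morris (1971) and to the procedures of Lepskii (1990) and Goldenshluger and Nemirovski (1997).

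We also use sample splitting (see Nemirovski 2000). If $n=n'+n''$ and $\xi_j'$ are auxiliary independent standard normal variables, then
$$\hat\theta_j'=\hat\theta_j+\{n''/(nn')\}^{1/2}\xi_j',\qquad \hat\theta_j''=\hat\theta_j-\{n'/(nn'')\}^{1/2}\xi_j'$$
are independent observations of $f$ with sample sizes $n'$ and $n''$. We call them the *main* and the *pilot* sample.

Constants $C$ and terms $o(1)$ may depend on the classes considered, but not on $t$ or on the function within a class.

## 3. Adaptive estimation of analytic functions

For a given $\tau$ the least possible value of either constant is $\tau$ (Efromovich 1998, Lemma A.1). An estimator with this constant is called efficient.

For unknown $\tau$ the answer involves a finite-dimensional problem. A *chain* is a sequence $\tau_0<\dots<\tau_m$ with $m\ge0$. Put $v_i=\tau_i-\tau_{i-1}$, and let $X_i\sim N(\mu_i,v_i)$, $1\le i\le m$, be independent. A measurable rule $d$ has the risk
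$$R(\mu,d)=\mathrm E_\mu\Big[d(X)-\sum_i\mu_i\Big]^2.$$
Let $\mathcal M_k=\{\mu\in\mathbb R^m:\mu_i=0\text{ for }i>k\}$. For a finitely supported prior $\Pi$, put $\Pi_0=\Pi\{0\}$ and $\Pi_k=\Pi(\mathcal M_k\setminus\mathcal M_{k-1})$. If $p$ is the marginal density of $X$, its Fisher information in the direction $(v_1,\dots,v_m)$ is
$$J(\Pi)=\int\Big(\sum_iv_i\,\partial_ip\Big)^2p^{-1}\,dx.$$
For $m=0$ we set $R=J=0$ and $\Pi_0=1$.

Both constants of any estimator are non-decreasing in $\tau$, and $\mathcal G\le\mathcal P$. It is therefore enough to consider bounds with these properties.

**Theorem 3.1.** *Let $T\subset(0,\infty)$ be a finite set or an interval, and let $G\le P$ be finite non-decreasing functions on $T$. The following are equivalent.*

(a) *The pair $(G,P)$ is attainable: one estimator satisfies $\mathcal G(\hat f;\tau)\le G(\tau)$ and $\mathcal P(\hat f;\tau)\le P(\tau)$ for all $\tau\in T$.*

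(b) *For every chain in $T$ there is a rule $d$ such that*
$$\tau_0+R(0,d)\le G(\tau_0),\qquad \tau_0+\sup_{\mu\in\mathcal M_k}R(\mu,d)\le P(\tau_k),\quad1\le k\le m.$$

(c) *For every chain in $T$ and every finitely supported prior $\Pi$,*
$$\Pi_0G(\tau_0)+\sum_{k=1}^m\Pi_kP(\tau_k)\ge\tau_m-J(\Pi).\tag{3.1}$$

Thus the global bound on each class competes with the pointwise bounds on all larger classes. The reason is that a peak of height of order $(\ln n/n)^{1/2}$ can have squared norm of order $1/n$. Such a peak matters for the pointwise risk but cannot be reliably detected, so the estimator must pay for protection against it at every point.

For two classes, (b) is the constrained normal mean problem of Hodges and Lehmann (1952) and Bickel (1983, 1984); see also Armstrong, Kline and Sun (2024). For $X\sim N(\mu,1)$ define Bickel's function
$$\Psi(\eta)=\inf\Big\{\sup_\mu\mathrm E_\mu[d(X)-\mu]^2:\ \mathrm E_0d^2(X)\le\eta\Big\}.$$

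**Corollary 3.1.** *For $0<\sigma<\tau$ and $\varepsilon\ge0$,*
$$\inf\{\mathcal P(\hat f;\tau):\ \mathcal G(\hat f;\sigma)\le\sigma+\varepsilon\}=\sigma+(\tau-\sigma)\Psi\Big(\frac\varepsilon{\tau-\sigma}\Big).$$

Since $\Psi(0)=\infty$, a globally efficient estimator loses the pointwise rate on every larger class. The next theorem gives the exact loss.

**Theorem 3.2.** *Let $\varepsilon_n\to0$ and $\varepsilon_n\ge(\ln\ln n)^5/\ln n$.*

(i) *Let $0<\sigma<\tau$. If $G_n(\sigma)\le\sigma+\varepsilon_n$ for large $n$, then*
$$P_n(\tau,t)\ge[2(\tau-\sigma)+o(1)]\ln(1/\varepsilon_n)\tag{3.2}$$
*for all $t$ in a set of measure $1-o(1)$. If instead $P_n(\sigma,0)\le\sigma+\varepsilon_n$, then (3.2) holds at $t=0$.*

(ii) *For every $\sigma\ge0$, one clipped series estimator satisfies, for all positive $\tau\ge\sigma$,*
$$G_n(\tau)\le\tau+o(\varepsilon_n),\qquad\sup_tP_n(\tau,t)\le[2(\tau-\sigma)+o(1)]\ln(1/\varepsilon_n).$$

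Every estimator that is efficient on $A(\sigma)$, globally or at $0$, satisfies a hypothesis of (i) for some admissible $\varepsilon_n$. Take $\sigma=1/(b\gamma)$ and $\tau=1/\gamma$. Then (3.2) replaces the factor $\frac18\ln b$ in Theorem 3.1 of Efromovich (1998) by $[2(1-1/b)+o(1)]\ln(1/\varepsilon_n)\to\infty$. This holds for every $b>1$, and it holds under global efficiency as well as under pointwise efficiency.

An arbitrarily small sacrifice of the global constant restores the pointwise rate. Let $\Lambda(b,\varepsilon)$ be the infimum of those $\Lambda\ge1+\varepsilon$ for which the pair $G(\tau)=(1+\varepsilon)\tau$, $P(\tau)=\Lambda\tau$ is attainable on $[\sigma,b\sigma]$. By rescaling in Theorem 3.1(b), it does not depend on $\sigma$.

**Theorem 3.3.** (i) *For every $\varepsilon>0$, one clipped series estimator satisfies $\mathcal G(\hat f;\tau)\le\tau+\varepsilon$ and $\mathcal P(\hat f;\tau)<\infty$ for all $\tau>0$.*

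(ii) *Fix $b_0>1$. As $b/\varepsilon\to\infty$ with $b\ge b_0$ and $0<\varepsilon\le1$,*
$$\Lambda(b,\varepsilon)=[2+o(1)](1-1/b)\ln(b/\varepsilon).$$

## 4. Union of Lipschitz and analytic functions

There are now four constants to control. The next theorem combines an estimator designed for analytic functions, a global estimator for Lipschitz functions and a pointwise estimator for Lipschitz functions without any loss.

**Theorem 4.1.** *Fix $\alpha_0\ge0$. Let $\hat f^A$, $\hat f^G$ and $\hat f^P$ be any estimators such that $\mathcal P^*(\hat f^P;\alpha,L)<\infty$ for all $\alpha>\alpha_0$ and $L>0$. Then one estimator $\hat f$ satisfies, for all $\tau>0$, $\alpha>\alpha_0$ and $L>0$,*
$$\mathcal G(\hat f;\tau)\le\mathcal G(\hat f^A;\tau),\qquad\mathcal P(\hat f;\tau)\le\mathcal P(\hat f^A;\tau),\tag{4.1}$$
$$\mathcal G^*(\hat f;\alpha,L)\le\mathcal G^*(\hat f^G;\alpha,L),\qquad\mathcal P^*(\hat f;\alpha,L)\le\mathcal P^*(\hat f^P;\alpha,L).\tag{4.2}$$

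Hence finite bounds $(G,P,G^*,P^*)$ on the four constants are attainable together if and only if $(G,P)$ satisfies (3.1) and each of $G^*$ and $P^*$ is attainable by itself. The theorem does not evaluate the best Lipschitz constants. It shows that, whatever they are, neither the second loss nor the union changes them.

**Corollary 4.1.** *For every $\varepsilon>0$, one estimator has $\mathcal G(\hat f;\tau)\le\tau+\varepsilon$ and finite $\mathcal P$, $\mathcal G^*$ and $\mathcal P^*$, for all $\tau,\alpha,L>0$. For $\varepsilon=0$ no such estimator exists.*

## Appendix

For a standard normal $\xi$ and $\lambda\ge0$ we use
$$\Pr(|\xi|>\lambda)\le e^{-\lambda^2/2},\qquad\mathrm E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}.\tag{A.1}$$

**Lemma A.1.** *Let $0<\delta\le1$, $|B|=\ell$ and $a=n\sum_{j\in B}\theta_j^2$. If $a\le\delta\ell/2$, then $B$ is $\delta$-active with probability at most $e^{-\delta^2\ell/64}$. If $a\ge2\delta\ell$, then $B$ is inactive with probability at most $e^{-\delta a/64}$.*

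*Proof.* The statistic $n\sum_B\hat\theta_j^2$ has moment generating function $(1-2s)^{-\ell/2}\exp\{sa/(1-2s)\}$. Apply Chernoff's bound at $\pm s$ with $s=\delta/16$. The logarithms of the two probabilities are at most
$$2\ell s^2+\tfrac87sa-s\delta\ell\le s\delta\ell\big(\tfrac18-\tfrac37\big),\qquad \ell s^2+s\delta\ell-\tfrac89sa\le sa\big(\tfrac1{32}+\tfrac12-\tfrac89\big).$$
Both brackets are smaller than $-\frac14$. □

**Lemma A.2.** *Let $\tilde u$ be obtained by clipping $u$ successively to $[x_i\pm r_i]$, $i=1,\dots,m$. For a real $z$, put $z_i=(|x_i-z|-r_i)_+$. Then, for every $k$,*
$$|\tilde u-z|\le\max\{|u-z|,\max_iz_i\},\qquad|\tilde u-z|\le\max\{r_k+|x_k-z|,\max_{i>k}z_i\}.$$

*Proof.* If the $i$th step increases the distance to $z$, it moves the point to the endpoint nearest to $z$, which is at distance $z_i$. After the $k$th step the distance is at most $r_k+|x_k-z|$. □

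**Lemma A.3.** *Fix a chain and an estimator. For large $n$ there are variances $v_{i,n}\to v_i$, numbers $\kappa_n=O(\ln\ln n/\ln n)$ and rules $d_{n,t}$, whose risks $R_n$ under these variances satisfy*
$$\tau_0-\kappa_n+\int_0^1R_n(0,d_{n,t})\,dt\le G_n(\tau_0),\tag{A.2}$$
$$\tau_0-\kappa_n+R_n(\mu,d_{n,t})\le P_n(\tau_k,t)\tag{A.3}$$
*for all $t$, all $0\le k\le m$ and all $\mu\in\mathcal M_k$ with $\max_i|\mu_i|\le\ln n$.*

*Proof.* Put $w^2=\ln n/n$ and
$$K_i=2\lfloor\tau_i\ln(Mn^{1/2}/\ln n)\rfloor=\tau_i\ln n+O(\ln\ln n).$$
Every sum $\sum_{j=1}^{K_k}\theta_j\varphi_j$ with $|\theta_j|\le n^{-1/2}\ln n$ belongs to $A(\tau_k)$.

Let $g=\sum_{j=1}^{K_0}\Theta_j\varphi_j$, where the variables $n^{1/2}\Theta_j$ are independent with density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$, $a=\ln n$ (Bickel 1981). This density has Fisher information $\pi^2/a^2$. By the van Trees inequality (Gill and Levit 1995), its Bayes risk for a normal mean with unit variance is at least $(1+\pi^2/a^2)^{-1}$. By (2.1), the posterior mean $\bar g$ therefore satisfies
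$$\mathrm E[\bar g(t)-g(t)]^2\ge K_0n^{-1}(1+\pi^2/a^2)^{-1}\ge(\tau_0-\kappa_n)w^2.$$

Fix $t$, let $B_i=(K_{i-1},K_i]$, and put
$$h=w\sum_{i=1}^m\frac{\mu_i}{|B_i|}\sum_{j\in B_i}\varphi_j(t)\varphi_j,\qquad X_i=w^{-1}\sum_{j\in B_i}\hat\theta_j\varphi_j(t).$$
The coefficients of $h$ are $O(w)$, so $f=g+h\in A(\tau_k)$. By (2.1), $h(t)=w\sum_i\mu_i$, and the $X_i$ are independent $N(\mu_i,v_{i,n})$ with $v_{i,n}=|B_i|/\ln n$.

Rotate the coordinates within each block $B_i$. The data then consist of $X$ and an independent remainder, including any randomization, whose law does not depend on $\mu$. Define
$$d_{n,t}(X)=w^{-1}\mathrm E[\hat f_n(t)-\bar g(t)\mid X]$$
by integrating over this remainder, with value zero where the integral does not exist. The variable $\bar g(t)-g(t)$ is orthogonal to square-integrable functions of the data. Hence, by Jensen's inequality,
$$\mathrm E[\hat f_n(t)-f(t)]^2=\mathrm E[\bar g(t)-g(t)]^2+\mathrm E[\hat f_n(t)-\bar g(t)-h(t)]^2\ge w^2[\tau_0-\kappa_n+R_n(\mu,d_{n,t})].$$
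This gives (A.3). For $\mu=0$ the law of $f$ does not depend on $t$, and integration over $t$ gives (A.2). □

**Proof of Theorem 3.1.** The Bayes rule for $\Pi$ is $\sum_i[X_i+v_i\,\partial_ip(X)/p(X)]$, and the rule $\sum_iX_i$ has risk $\tau_m-\tau_0$. By orthogonality the Bayes risk is $\tau_m-\tau_0-J(\Pi)$. This is the identity of Brown (1971).

*(a) implies (c).* By (A.2) there is a point $t_n$ with $\tau_0-\kappa_n+R_n(0,d_{n,t_n})\le G_n(\tau_0)$. Use this for $\mu=0$, use (A.3) at $t_n$ for $\mu\ne0$, and average over $\Pi$. The Bayes risk of $\Pi$ is continuous in the variances, because rules may be clipped to a fixed bounded interval and the normal laws converge in total variation. Letting $n\to\infty$ gives (3.1).

*(c) implies (b).* Put $c(0)=G(\tau_0)-\tau_0$, and $c(\mu)=P(\tau_k)-\tau_0$ on $\mathcal M_k\setminus\mathcal M_{k-1}$. For a finite set $F\ni0$ and $\eta>0$, let $\mathcal D(F,\eta)$ be the set of rules with $R(\mu,d)\le c(\mu)+\eta$ on $F$.

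This set is not empty. Otherwise the convex set $\{x\in\mathbb R^F:x\ge R(\cdot,d)\text{ for some }d\}$ could be separated from $\{x:x<c+\eta\}$. The normalized separating vector would be a prior with Bayes risk at least $\int c\,d\Pi+\eta$, contrary to (3.1).

In the $L_2$ space of the law of $X$ under $\mu=0$, the sets $\mathcal D(F,\eta)$ are bounded and convex, and they are closed by Fatou's lemma. So they are weakly compact. They have the finite intersection property, and any common element satisfies (b).

*(b) implies (a).* First let $T=\{\tau_0<\dots<\tau_m\}$, and fix $\eta>0$. Let $d_l$ be the rule given by (b) for the chain $\tau_l<\dots<\tau_m$, with $d_m=0$. Split the sample with $n''=\lceil n/\ln\ln n\rceil$, and put $\rho=n''/n$.

Let $K_i$ be the least even integer not smaller than $\tau_i\ln n$. Put $B_0=[0,K_0]$, $B_i=(K_{i-1},K_i]$ and $w^2=(1+\eta)\ln n/n$. From the main sample define
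$$X_i(t)=w^{-1}\sum_{j\in B_i}\hat\theta_j'\varphi_j(t),\qquad F_l=w\{X_0+\dots+X_l+d_l(X_{l+1},\dots,X_m)\}.$$
Let $\mu_i(t)=\mathrm EX_i(t)$. The variance of $X_i(t)$ tends to $v_i/(1+\eta)$, where $v_0=\tau_0$.

Suppose that $f\in A(\tau_m)$, $l\le k$, and $|\mu_i(t)|\le\rho^{1/4}$ for all $i>k$. We claim that, uniformly,
$$w^{-2}\mathrm E[F_l(t)-f(t)]^2\le o(1)+(1+\eta)^{m/2}\times\begin{cases}G(\tau_l),&k=l,\\P(\tau_k),&k\ge l.\end{cases}\tag{A.4}$$
By (2.2), the normalized error is the sum of $\sum_{i\le l}(X_i-\mu_i)$ and $d_l-\sum_{l<i\le k}\mu_i+o(1)$. The first term is centred, is independent of the second, and has variance at most $\tau_l+o(1)$.

For $v'<v$, the ratio of the $N(x+h,v')$ density to the $N(x,v)$ density is at most $(v/v')^{1/2}\exp\{h^2/[2(v-v')]\}$. So the density of $(X_{l+1},\dots,X_m)$ is at most $(1+\eta)^{m/2}+o(1)$ times the normal density with variances $v_i$ and mean $(\mu_{l+1},\dots,\mu_k,0,\dots,0)$. Now (b) gives (A.4). The case $k=m$ shows that all the normalized risks are bounded on $A(\tau_m)$.

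Let $\hat l$ be the largest $i\ge1$ for which $B_i$ is $\rho^2$-active in the pilot sample, or $0$ if there is none. The estimator is $F_{\hat l}$. Note that $\hat l$ is independent of $F_0,\dots,F_m$, and that
$$n''\sum_{j\in B_i}\theta_j^2=(1+\eta)\rho\,\|\mu_i\|^2\ln n.$$
Let $f\in A(\tau_k)$. By (2.2) and Lemma A.1, with probability $1-o(1)$ the index $\hat l$ takes a value $l\le k$ such that $\|\mu_i\|^2\le C\rho$ for all $i>l$. The other values contribute $o(1)$ to the normalized risks.

Fix such a value $l$. For $i>k$ we have $\sup_t|\mu_i(t)|\le C(\ln n)^{-1/2}$, so the second bound in (A.4) holds at every $t$. By Chebyshev's inequality, the first bound holds outside a set of measure $O(\rho^{1/2})$. Also $G(\tau_l)\le G(\tau_k)$. Thus $F_{\hat l}$ attains $(1+\eta)^{1+m/2}(G,P)$.

For general $T$, take finite sets $T_1\subset T_2\subset\dots\subset T$ whose union is dense in $T$ and contains all discontinuities of $G$ and $P$, as well as the largest point of $T$ if there is one. By the above there are estimators and integers $n_1<n_2<\dots$ such that the $r$th estimator has normalized risks at most $(1+1/r)(G,P)$ on $T_r$ for $n\ge n_r$. Use the $r$th estimator for $n_r\le n<n_{r+1}$. This attains $(G,P)$ on $\bigcup_rT_r$. The remaining points follow by approximation from the right, since the classes are nested. □

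**Proof of Corollary 3.1.** For a finite $y$, apply Theorem 3.1 with $T=\{\sigma,\tau\}$, $G(\sigma)=\min(\sigma+\varepsilon,y)$ and $G(\tau)=P(\sigma)=P(\tau)=y$. Condition (b) asks for a rule with $R(0,d)\le\varepsilon$ and $\sigma+\sup_\mu R(\mu,d)\le y$. The one-point chains add nothing, because the minimax risk for a normal mean is its variance $\tau-\sigma$. Rescale to unit variance. □

The next bound gives the lower half of the relation $\Psi(\eta)\sim2\ln(1/\eta)$ of Bickel (1983). We need to know where the large risk occurs.

**Lemma A.4.** *Let $X\sim N(\mu,1)$, $\mathrm E_0d^2(X)\le\eta$, $\lambda^2=2\ln(1/\eta)$ and $\mu=\lambda-\lambda^{1/2}$. Then $\mathrm E_\mu[d(X)-\mu]^2\ge[1+o(1)]\lambda^2$ as $\eta\to0$, uniformly in $d$.*

*Proof.* On $\{X\le\lambda\}$ the likelihood ratio $e^{\mu X-\mu^2/2}$ is at most $e^{\lambda^2/2}=1/\eta$. So $\mathrm E_\mu[d^2(X)I(X\le\lambda)]\le1$. By the triangle inequality, the square root of the risk is at least $\mu\Pr(\xi\le\lambda^{1/2})^{1/2}-1$. □

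**Lemma A.5.** *Fix $\tau>0$ and consider a clipped series estimator with $N_0\le\tau\ln n\le N_m$. Let $k$ be the least index with $N_k\ge\tau\ln n$. Put $\lambda_0=0$ and $Q=2\sum_{i=1}^mN_ie^{-\lambda_i^2/2}$. For large $n$, all $f\in A(\tau)$ and all $t$,*
$$n\mathrm E\|\hat f_n-f\|^2\le\tau\ln n+4Q+C\ell,\tag{A.5}$$
$$\{n\mathrm E[\hat f_n(t)-f(t)]^2\}^{1/2}\le\lambda_k(N_k-N_0)^{1/2}+6N_k^{1/2}+Q^{1/2}+C.\tag{A.6}$$

*Proof.* Write $n^{1/2}(S_N-f)=Z_N+\beta_N$, where $Z_N=\sum_{j\le N}\xi_j\varphi_j$. Let $N^*$ be the least multiple of $\ell$ not smaller than $\tau\ln n$, so that $N_0\le N^*\le N_k$. By (2.2), $\sup_t|\beta_N(t)|\le C$ for $N\ge N^*$. Since $\delta^2\ell\ge(\ln\ln n)^2/72$, Lemma A.1 gives
$$\Pr(\hat N>N^*)\le N_me^{-\delta^2\ell/64}=o(\ln^{-r}n)\quad\text{for every }r.\tag{A.7}$$

All blocks in $(\hat N,N^*]$ are inactive. By Lemma A.1, the inactive blocks with $a\ge2\delta\ell$ contribute at most $N_m\sup_{a\ge2\delta\ell}ae^{-\delta a/64}=o(1)$ to $\mathrm E\|\beta_{\hat N}\|^2$. Hence
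$$\mathrm E\|\beta_{\hat N}\|^2\le2\delta\,\mathrm E(N^*-\hat N)_++C.\tag{A.8}$$

Put $H=n^{1/2}(\hat f_n-f)-Z_{\hat N}$ and
$$U_i=\Big(\max_{N_0\le N\le N_i}|Z_{N_i}-Z_N|-\lambda_i(N_i-N_0)^{1/2}\Big)_+.$$
Lévy's maximal inequality, (2.1) and (A.1) give $\sum_i\mathrm EU_i^2(t)\le Q$. Lemma A.2 with $z=f(t)+n^{-1/2}Z_{\hat N}(t)$ gives
$$|H|\le\max\Big\{|\beta_{\hat N}|,\ \max_{i:N_i>\hat N}(|\beta_{N_i}|+U_i)\Big\}.\tag{A.9}$$
The norm $\|\beta_N\|$ is non-increasing in $N$, and $12m\delta=1$. So (A.8) and (A.9) yield
$$2\mathrm E\|H\|^2\le6m\,\mathrm E\|\beta_{\hat N}\|^2+4Q\le\mathrm E(N^*-\hat N)_++Cm+4Q.\tag{A.10}$$

Write $N^-=\max(N-\ell,N_0)$. The event $\{\hat N=N\}$, and the function $H$ on this event, depend only on the $\xi_j$ with $j>N^-$, because clipping commutes with translations. They are therefore independent of the centred function $Z_{N^-}$. Summing over $N$ gives
$$\mathrm E\|Z_{\hat N}+H\|^2=\mathrm E(\hat N^-+1)+\mathrm E\|Z_{\hat N}-Z_{\hat N^-}+H\|^2\le\mathrm E\hat N+1+2\mathrm E\max_B\sum_{j\in B}\xi_j^2+2\mathrm E\|H\|^2,$$
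where the maximum is over the blocks. Since $\mathrm E\exp(\frac14\sum_B\xi_j^2)=2^{\ell/2}$, its expectation is at most $4\ln(N_m2^{\ell/2})\le C\ell$. By (A.7),
$$\mathrm E\hat N+\mathrm E(N^*-\hat N)_+=\mathrm E\max(\hat N,N^*)\le\tau\ln n+\ell+o(1).$$
Together with (A.10), this proves (A.5).

For (A.6), use (A.9) if $\hat N\ge N_k$, and the second bound of Lemma A.2 otherwise. In both cases
$$|Z_{\hat N}+H|\le\lambda_k(N_k-N_0)^{1/2}+3\max_{N\le N_k}|Z_N|+I(\hat N>N^*)\max_{N\le N_m}|Z_N|+\max_iU_i+C.$$
By Doob's inequality the second term has root mean square at most $6(N_k+1)^{1/2}$. The third has root mean square $o(1)$, by the Cauchy–Schwarz inequality, Doob's inequality and (A.7). This proves (A.6). □

**Proof of Theorem 3.2.** Put $q=\ln(1/\varepsilon_n)$. Then $q\to\infty$ and $q\le\ln\ln n$.

(i) Apply Lemma A.3 to the chain $\sigma<\tau$, and note that $\kappa_n=o(\varepsilon_n)$. Under the global hypothesis, (A.2) gives $\int R_n(0,d_{n,t})\,dt\le2\varepsilon_n$. So $R_n(0,d_{n,t})\le q\varepsilon_n$ outside a set of measure at most $2/q$. Under the pointwise hypothesis, (A.3) with $k=0$ gives the same bound at $t=0$.

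At any such point, rescale to unit variance and apply Lemma A.4 with $\eta=q\varepsilon_n/v_{1,n}$. It gives $\mu=O(q^{1/2})$ with $R_n(\mu,d_{n,t})\ge[2(\tau-\sigma)+o(1)]q$. Now (A.3) gives (3.2).

(ii) Take $m=\lceil q\rceil$, $\lambda_i^2=2q+4\ln m$ for $i\ge1$, and
$$N_i=\ell\lfloor\sigma\ln n/\ell\rfloor+i\ell\lceil\ln n/(\ell m^{1/2})\rceil.$$
Then $\ell=O((\ln\ln n)^4)=o(\varepsilon_n\ln n)$ and $N_m\sim m^{1/2}\ln n$. Also $Q=O(m^{-1/2}\varepsilon_n\ln n)$ and $N_k-N_0\le[\tau-\sigma+o(1)]\ln n$. Apply Lemma A.5. □

**Proof of Theorem 3.3.** (i) We may assume $\varepsilon\le1$. Take $m=\lceil\ln\ln n\rceil$, $N_i=i\ell\lceil\ln n/\ell\rceil$ and $\lambda_i^2=2\ln(16i^3/\varepsilon)$. Then $4Q/\ln n\to\varepsilon\pi^2/12<\varepsilon$ and $k\le\lceil\tau\rceil$. Apply Lemma A.5.

(ii) Let $\sigma=1$ and $q=\ln(b/\varepsilon)$. Corollary 3.1 and Lemma A.4 give
$$b\,\Lambda(b,\varepsilon)\ge(b-1)\Psi\{\varepsilon/(b-1)\}\ge[2+o(1)](b-1)q.$$
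For the upper bound take $m=\lceil q^2\rceil$ and $N_0=\ell\lfloor\ln n/\ell\rfloor$. For $i\ge1$ take $N_i=\ell\lceil b^{i/m}\ln n/\ell\rceil$ and $\lambda_i^2=\lambda^2=2\ln(8mb/\varepsilon)$. Then $\limsup_n4Q/\ln n\le\varepsilon$ and $b^{1/m}\le e^{1/q}$. For $1\le\tau\le b$, Lemma A.5 gives $\mathcal G(\hat f;\tau)\le(1+\varepsilon)\tau$ and
$$\mathcal P(\hat f;\tau)/\tau\le\big[\lambda(e^{1/q}-1/b)^{1/2}+6e^{1/(2q)}+1\big]^2=[2+o(1)](1-1/b)q.\qquad\square$$

**Proof of Theorem 4.1.** We call a quantity *negligible* if it is $O(n^{-r})$ for every $r$.

*Construction.* Each $A(\tau)$ lies in some $Lip(\alpha,L)$ for every $\alpha$. So the pointwise risk of $\hat f^P_n$ on $A(\tau)$ is $o(n^{-1+\omega})$ for every $\omega>0$. By a diagonal argument there is a sequence $\omega_n\to0$, with $\omega_n\ge1/\ln\ln n$, such that for every $\tau$ and all large $n$,
$$\max_{n/2\le n'\le n}\ \sup_t\sup_{f\in A(\tau)}\mathrm E[\hat f^P_{n'}(t)-f(t)]^2\le n^{-1+\omega_n}.\tag{A.11}$$
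Split the sample with $n''=\lceil\omega_n^{1/2}n\rceil$, and put $\rho=n''/n$. Compute the three given estimators from the main sample. Since $n'/n\to1$, their constants do not increase.

Let $s_0=\lceil2\log_2\ln n\rceil$ and $s_1=\lceil\log_2n\rceil$. For $s_0\le s\le s_1$, let $V_s$ be the de La Vallée Poussin sum of the pilot sample, which gives the frequency $j$ the weight $\min\{1,(2-j2^{-s})_+\}$. Write $V_s-f=\beta_s+\zeta_s$, where $\beta_s$ is the bias. The variance of $\zeta_s(t)$ is at most $\nu_s^2=2^{s+2}/n''$.

Let $\hat s$ be the largest $r\in(s_0,s_1]$ for which the block of indices $D_r=(2^r,2^{r+1}]$ is $\rho^2$-active in the pilot sample, or $s_0$ if there is none. Set
$$(u,\lambda)=\begin{cases}\big(\hat f^A_{n'},\ 2(\omega_n\ln n)^{1/2}\big),&\hat s=s_0,\\ \big(\hat f^G_{n'},\ \ln\ln n\big),&\hat s>s_0.\end{cases}$$
For large $n$, $\ln\ln n\le\lambda\le\ln n$. Let $f_1(t)$ be $u(t)$ clipped successively to $[V_s(t)\pm\nu_s\ln n]$ for $s=\hat s,\dots,s_1$. Define $f_2(t)$ in the same way with the intervals $[V_s(t)\pm\lambda\nu_s]$. The estimator is
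$$\hat f_n(t)=\operatorname{median}\{f_1(t),\ f_2(t),\ \hat f^P_{n'}(t)\}.$$

*Error bounds.* Let $e,e_1,e_2,e_u,e_A,e_G,e_P$ be the absolute errors at $t$ of $\hat f_n$, $f_1$, $f_2$, $u$ and the three given estimators. Let $\Omega$ be the event that $|\zeta_s(t)|\le\lambda\nu_s$ for all $s$. It is independent of $e_P$. By (A.1), $\Pr(\Omega^c)=o(\ln^{-r}n)$ for every $r$. Put
$$e_*=\max\{e_1,e_2I(\Omega)\},\qquad\beta_*=\max_{\hat s\le s\le s_1}|\beta_s|,\qquad U=\max_s(|\zeta_s|-\nu_s\ln n)_+.$$
By (A.1), $\mathrm EU^2(t)$ is negligible. The median of three numbers lies between any two of them, so
$$e^2\le e_*^2+e_P^2I(\Omega^c),\tag{A.12}$$
$$e^2\le e_P^2+e_2^2I(\Omega)+e_1^2I(\Omega^c).\tag{A.13}$$
Lemma A.2 gives
$$e_*\le\max\{e_u,\ \beta_*+U\},\qquad e_*\le2\nu_{\hat s}\ln n+\beta_*+U.\tag{A.14}$$

Let $\Delta_r^2=\sum_{j\in D_r}\theta_j^2$. Let $\Gamma$ be the event that $\Delta_r^2>\rho2^{r-1}/n$ for every active block and $\Delta_r^2<\rho2^{r+1}/n$ for every inactive block, $s_0<r\le s_1$. By Lemma A.1, $\Pr(\Gamma^c)\le s_1\exp(-\rho^42^{s_0}/64)$, which is negligible.

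On each class considered, $\beta_*\le C$ (see (2.2) and (A.15) below). So (A.14) gives $e_*\le C\ln^2n+U$, and $\mathrm E[e_*^2I(\Gamma^c)]$ is negligible. It therefore suffices to bound $e_1$ and $e_2I(\Omega)$ on $\Gamma$.

*Analytic functions.* Let $f\in A(\tau)$. By (2.2), $\beta_*$ and all $\Delta_r$ with $r>s_0$ are negligible. Hence $\hat s=s_0$ on $\Gamma$ for large $n$, and $\Pr(\Omega^c)\le\Pr(\Gamma^c)+s_1n^{-2\omega_n}$. By (A.11) and independence, $\mathrm E[e_P^2I(\Omega^c)]=o(1/n)$. Now (A.12) and the first bound in (A.14) give
$$\mathrm Ee^2\le\mathrm Ee_A^2+o(1/n)$$
uniformly in $t$ and $f$. This proves (4.1).

*Lipschitz functions, global risk.* Let $f\in Lip(\alpha,L)$ and $\psi_n=n^{-\alpha/(2\alpha+1)}$. By Jackson's theorem, the error of best uniform approximation of $f$ by trigonometric polynomials of degree $2^s$ is at most $C2^{-s\alpha}$. The de La Vallée Poussin sum has at most four times this error (DeVore and Lorentz 1993). Therefore
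$$\sup_t|\beta_s(t)|\le C2^{-s\alpha},\qquad\Delta_r\le C2^{-r\alpha}.\tag{A.15}$$
We have $\beta_*\le|\beta_{s_1}|+\sum_{\hat s\le s<s_1}|\beta_s-\beta_{s+1}|$ and $\|\beta_s-\beta_{s+1}\|\le\Delta_{s+1}+\Delta_{s+2}$. Consequently, on $\Gamma$,
$$\|\beta_*\|\le Cn^{-\alpha}+C\sum_r\min\{(\rho2^r/n)^{1/2},2^{-r\alpha}\}\le Cn^{-\alpha}+C(\rho/n)^{\alpha/(2\alpha+1)}.\tag{A.16}$$
The right-hand side is $o(\psi_n)$.

Use the first bound in (A.14) if $\hat s>s_0$, and the second if $\hat s=s_0$. This gives
$$e_*^2\le e_G^2+(2\nu_{s_0}\ln n+\beta_*+U)^2,$$
where $\nu_{s_0}\ln n=o(\psi_n)$. Moreover, $\mathrm E[e_P^2I(\Omega^c)]\le C\psi_n^2\ln(n)\Pr(\Omega^c)=o(\psi_n^2)$. Integrating (A.12) over $t$ proves the first part of (4.2).

*Lipschitz functions, pointwise risk.* Put $\bar\psi_n=(\ln n/n)^{\alpha/(2\alpha+1)}$. On $\Gamma$, (A.15) implies
$$2^{\hat s}\le C(n/\rho)^{1/(2\alpha+1)},\qquad\text{hence}\qquad\nu_{\hat s}\le C\psi_n/\rho.\tag{A.17}$$
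For $1\le x\le\ln n$, let $s(x)$ be the integer part of $(2\alpha+1)^{-1}\log_2(n''/x^2)$. It lies in $[s_0,s_1]$ for large $n$. Apply the second bound of Lemma A.2 at the level $\max\{\hat s,s(x)\}$, first with $x=\lambda$ and then with $x=\ln n$. On $\Gamma$ we obtain
$$e_2I(\Omega)\le2\lambda\nu_{\hat s}+C\{\lambda^2/(\rho n)\}^{\alpha/(2\alpha+1)},\qquad e_1\le C\psi_n\ln^2n+U.$$

Both values of $\lambda$ satisfy $\lambda^2/\rho=o(\ln n)$. If $\hat s=s_0$, then $\lambda\nu_{\hat s}=o(\psi_n)$. Otherwise (A.17) gives $\lambda\nu_{\hat s}\le C(\ln\ln n)^{3/2}\psi_n$. Thus $e_2I(\Omega)=o(\bar\psi_n)$ on $\Gamma$. The bound on $\Pr(\Omega^c)$ gives $\mathrm E[e_1^2I(\Omega^c)]=o(\psi_n^2)$. By (A.13), $\mathrm Ee^2\le\mathrm Ee_P^2+o(\bar\psi_n^2)$. This proves the second part of (4.2). □

**Proof of Corollary 4.1.** Take $\hat f^A$ from Theorem 3.3(i). It remains to supply rate optimal estimators $\hat f^P$ and $\hat f^G$ for all $\alpha>0$. Define $V_s$, $\nu_s$, $\hat s$ and $\Gamma$ as in the last proof, but from the whole sample, with $n''=n$ and $\rho=1$.

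Let $\hat f^P_n(t)$ be zero clipped successively to $[V_s(t)\pm2\nu_s(\ln n)^{1/2}]$, $s=s_0,\dots,s_1$. By Lemma A.2, (A.1) and (A.15), its root mean squared error is at most
$$C\min_s\{\nu_s(\ln n)^{1/2}+2^{-s\alpha}\}+C/n\le C\bar\psi_n.$$

Let $\hat f^G_n=V_{\hat s}$. The norm $\|\zeta_s\|$ is non-decreasing in $s$, so (A.16) and (A.17) bound its global risk on $\Gamma$ by $C\psi_n^2$. The contribution of $\Gamma^c$ is negligible by the Cauchy–Schwarz inequality.

Now apply Theorem 4.1 with $\alpha_0=0$. The statement for $\varepsilon=0$ follows from Corollary 3.1. □
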